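# GLOBAL CONVERGENCE AND COMPLEXITY OF TODD'S RANK-ONE UPDATE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that Todd's nonsymmetric rank-one quasi-Newton method, with a Wolfe line search and no safeguard, minimizes every convex function that has a locally Lipschitz gradient and a compact initial level set. Any positive definite starting matrix may be used. Suppose further that the Hessian is positive definite and Lipschitz on the level set, and that the usual bisection search is used with Armijo constant below $1/2$. Then convergence in $n$ variables is Q-superlinear and $2n$-step Q-quadratic, and relative accuracy $\epsilon$ costs

$$O\big(n\,[\log(2n\kappa)+M^2\Delta_0+\log\log(1/\epsilon)]\big)$$

function and gradient evaluations. Here $\Delta_0$ is the initial gap, $\kappa$ is the factor by which the starting matrix differs from the initial Hessian, and $M$ is the self-concordance constant in the Frobenius norm. For logarithmic barriers of polytopes one may take $M=1$.

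**Key words.** Convex minimization, rank-one updates, global convergence, superlinear convergence, self-concordance.

## 1 Introduction

Two classical theorems on quasi-Newton methods concern different kinds of update. Powell [14] proved that the rank-two BFGS method with a Wolfe line search converges globally on smooth convex functions; see [2] for the extension to the convex Broyden class, excluding DFP. Gay [5] proved that rank-one methods solve linear systems in $2n$ unit steps, and that Broyden's method is locally $2n$-step quadratically convergent. In this paper we obtain both kinds of behavior from the update of Todd [17],

$$B_+=B+\frac{(y-Bs)(y+B^Ts)^T}{y^Ts+s^TBs}.\tag{1}$$

This affine combination of the Pearson and McCormick updates loses symmetry but keeps positive definiteness.

Liao [10] found Todd's method comparable to BFGS in numerical tests, and observed that the standard analysis of [1] does not apply to it directly. Liao therefore replaced $B^Ts$ by $Bs$, giving up positive definiteness, and proved local superlinear convergence of the resulting class. We know of no earlier global convergence theorem for (1).

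Section 3 proves global convergence for convex functions with a locally Lipschitz gradient and a compact level set. Sections 4 and 5 add the assumption of a positive definite Lipschitz Hessian on that set. With a bisection search whose Armijo constant is below $1/2$, we show that

$$C\,n\,[\log(2n\kappa)+M^2\Delta_0+\log\log(1/\epsilon)]\tag{2}$$

evaluations suffice, where $C$ depends only on the line search constants. Apart from the logarithmic start-up term, this is $n$ times the classical bound $O(1+M^2\Delta_0+\log\log(1/\epsilon))$ for the damped Newton method [12]. Newton's bound needs only the operator-norm version of $M$, which may be smaller.

The explicit global rates for BFGS in [6, 7, 16] have the form $\exp(-\Omega(k\log k))$. Their starting times depend polynomially on the conditioning of the problem or of the starting matrix. Kumada, Marumo and Takeda [8] obtain a global doubly exponential rate for a modified BFGS method, which needs exact extreme generalized eigenpairs of the Hessian at every iteration and a gradient safeguard. Vladu [19] designs a gradient-only path-following method under the same Frobenius-norm condition as ours, with cost at least proportional to $\log(1/\epsilon)$ in the stated bound. Bound (2) combines a doubly exponential rate with logarithmic dependence on conditioning, and uses only ordinary secant pairs. It is linear in $\Delta_0$, however, whereas the starting time in [8] is logarithmic in $\Delta_0$.

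Three ideas are borrowed. Powell [15] and Toint [18] used linear growth of the matrices to obtain convergence in other settings. Our potential function extends to nonsymmetric matrices the eccentricity of Dunagan and Harvey [4], which Vladu [19] applied to changing Hessians. Lemmas 5.2 and 5.3 adapt the arguments of Gay [5] (see also [13]) to allow non-unit steps and to control the constants.

## 2 Todd's rank-one update method

Let $f$ be a convex function on an open convex set $D\subseteq R^n$, with $f=+\infty$ outside $D$. Throughout we assume:

**(A)** The gradient of $f$ exists and is locally Lipschitz on $D$, and $\Omega=\{x\in D:f(x)\le f(x_0)\}$ is compact.

A matrix $B$, symmetric or not, is called positive definite if $z^TBz>0$ for all $z\ne0$. For such a matrix put

$$H=B^{-1},\qquad S=\tfrac12(B+B^T),\qquad G=BS^{-1}B^T.$$

Subscripts on $B$ carry over to $H$, $S$ and $G$. Expanding with the skew matrix $Z=B-S$ gives

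$$G=B^TS^{-1}B=S+Z^TS^{-1}Z\succeq S,\qquad G^{-1}=\tfrac12(H+H^T).\tag{3}$$

We write $\|z\|_A^2=z^TAz$. Unmarked norms are Euclidean or spectral.

**Algorithm**

0. Choose $0<c_1<c_2<1$, $x_0\in D$ and a positive definite $B_0$. Set $k=0$.

1. Stop if $g_k=\nabla f(x_k)$ is zero. Otherwise put $d_k=-H_kg_k$, and find $\alpha_k>0$ such that $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$ satisfy
$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k.\tag{4}$$

2. Obtain $B_{k+1}$ from (1) with $s=s_k$ and $y=y_k=g_{k+1}-g_k$. Increase $k$ and return to step 1.

The linear algebra costs $O(n^2)$ operations per iteration if $H_k$ is updated by the Sherman–Morrison formula. The *transposed version*, also tested in [10], uses $d_k=-H_k^Tg_k$. We consider it only in Theorem 3.1.

**Definition 1** A trial step is *long* if it violates the first condition in (4), and *short* if it violates only the second. The *bisection search* first tries $\alpha=1$. It doubles $\alpha$ while all trials are short, or halves it while all trials are long. Once both kinds have occurred, it bisects between the largest short step and the smallest long step. It stops as soon as (4) holds.

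The following lemma shows that $G$ and $S$ together obey the estimates that a single matrix obeys in the BFGS method.

**Lemma 2.1** Let $B$ be positive definite and $a=s^Ty>0$. Put $b=s^TBs$ and $r=y-Bs$, and define $\tau\ge0$ by $\|r\|_{S^{-1}}^2=4a\sinh^2\tau$. Then $B_+$ is positive definite, and

(i) $e^{-2\tau}\le a/b\le e^{2\tau}$ and $\dfrac{\det S_+}{\det S}=\dfrac{4a^2\cosh^2\tau}{(a+b)^2}\ge\dfrac ab$;

(ii) $G_+\preceq G+yy^T/a$ and $S_+^{-1}\preceq S^{-1}+ss^T/a$;

(iii) $G_+^{-1}\preceq e^{2\tau}G^{-1}$ and $S_+^{-1}\preceq e^{2\tau}S^{-1}$.

**Proof.** Let $v=y+B^Ts=r+2Ss$. Then

$$v^Ts=a+b,\qquad \|v\|_{S^{-1}}^2=\|r\|_{S^{-1}}^2+4(a-b)+4b=4a\cosh^2\tau.$$

The Cauchy–Schwarz inequality gives $a+b\le2\sqrt{ab}\cosh\tau$, which implies the inequalities in (i).

Put $u_n=S^{-1}v/\|v\|_{S^{-1}}$, and complete it to a matrix $U=(u_1,\dots,u_n)$ with $U^TSU=I$. Let $U_+=(u_1,\dots,u_{n-1},s/\sqrt a)$. For $i<n$ we have $v^Tu_i=0$, so $B_+u_i=Bu_i$. Since $B_+s=y$, also

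$$2u_i^TS_+s=u_i^Ty+s^TBu_i=v^Tu_i=0.$$

Hence $U_+^TS_+U_+=I$, and $B_+$ is positive definite. Moreover,

$$S^{-1}=UU^T,\quad S_+^{-1}=U_+U_+^T,\quad G=(BU)(BU)^T,\quad G_+=(B_+U_+)(B_+U_+)^T.$$

In each pair of factors only the last column changes. It becomes $s/\sqrt a$ or $y/\sqrt a$, which proves (ii). Also

$$\det(U^{-1}U_+)=\frac{u_n^TSs}{\sqrt a}=\frac{a+b}{2a\cosh\tau},$$

which completes (i).

From $v=r+2Ss$ and $2S-B=B^T$ we get

$$\frac s{\sqrt a}=(\cosh\tau)u_n-\frac{S^{-1}r}{2\sqrt a},\qquad \frac y{\sqrt a}=(\cosh\tau)Bu_n+\frac{B^TS^{-1}r}{2\sqrt a}.$$

By (3), $\|B^TS^{-1}r\|_{G^{-1}}=\|S^{-1}r\|_S=2\sqrt a\sinh\tau$. Thus both $U^{-1}U_+$ and $(BU)^{-1}B_+U_+$ have the form

$$T=\operatorname{diag}(1,\dots,1,\cosh\tau)+we_n^T,\qquad \|w\|=\sinh\tau.$$

If $\|z\|=1$ and $p=|z_n|\sinh\tau$, then $\|Tz\|$ lies between $\sqrt{1+p^2}-p$ and $\sqrt{1+p^2}+p$. The singular values of $T$ therefore lie in $[e^{-\tau},e^\tau]$, and (iii) follows. □

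We write $a_k,b_k,r_k,\tau_k$ for these quantities at iteration $k$, and set

$$\lambda_k=\|g_k\|_{G_k^{-1}},\qquad \pi_k=-g_k^Ts_k,\qquad \Delta_k=f(x_k)-\min f.$$

In both versions, (3), (4) and convexity give

$$\pi_k=\alpha_k\lambda_k^2,\quad b_k=\alpha_k\pi_k,\quad a_k\ge(1-c_2)\pi_k,\quad c_1\pi_k\le\Delta_k-\Delta_{k+1}\le\pi_k.\tag{5}$$

Under (A), a step satisfying (4) exists along every descent direction. So the algorithm is well defined. We write the proofs for infinite runs; if the algorithm stops, it has found a minimizer and the estimates hold up to that point.

## 3 Global convergence

**Theorem 3.1** Assume (A). For any positive definite $B_0$ and any steps satisfying (4), both the algorithm and its transposed version give $f(x_k)\to\min f$. More precisely, $\Delta_k=O(1/\log k)$.

**Proof.** Let $L$ be a Lipschitz constant of $\nabla f$ on a neighborhood of the convex set $\Omega$. Then $\|y_k\|^2\le La_k$. Indeed, for smooth $f$ we have $y_k=\bar Js_k$ with $0\preceq\bar J\preceq LI$, and the general case follows by mollification.

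By Lemma 2.1(ii) and (3),

$$S_k\preceq G_k\preceq\gamma(k+1)I,\qquad \gamma=\max\{L,\|G_0\|\}.$$

By (5), $a_j/b_j\ge(1-c_2)/\alpha_j$. Lemma 2.1(i) therefore gives

$$\prod_{j<k}\frac{1-c_2}{\alpha_j}\le\frac{\det S_k}{\det S_0}\le\frac{\gamma^n(k+1)^n}{\det S_0}.$$

The $k$th root of the right side tends to one. By the arithmetic–geometric mean inequality, $A_k:=\sum_{j<k}\alpha_j\ge(1-c_2)k/2$ for all large $k$. Summation by parts yields

$$\sum_{j<k}\frac{\alpha_j}{j+1}=\frac{A_k}k+\sum_{j=1}^{k-1}\frac{A_j}{j(j+1)}\ge\frac{1-c_2}2\log k-O(1).$$

If $\rho$ is the diameter of $\Omega$, convexity gives $\Delta_j\le\rho\|g_j\|$. Hence, by (5),

$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{c_1\alpha_j\lambda_j^2}{\Delta_j^2}\ge\frac{c_1}{\gamma\rho^2}\,\frac{\alpha_j}{j+1}.$$

Summing over $j$ proves the theorem. □

## 4 Linear convergence

In this section and the next we also assume:

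**(B)** The function $f$ is twice continuously differentiable near $\Omega$, and $J(x)=\nabla^2f(x)$ is positive definite and Lipschitz on $\Omega$.

The minimizer $x_*$ is then unique. By compactness there is an $M>0$ such that, along every segment $x+ts$ in $\Omega$,

$$\|J^{-1/2}J'J^{-1/2}\|_F\le2M\|s\|_J\quad\text{for almost all }t.\tag{6}$$

Here $J=J(x+ts)$ and the prime denotes $d/dt$. For $M=1$ this is strong self-concordance in the sense of [9]. Every standard self-concordant function [12] satisfies (6) with $M=\sqrt n$.

One may take $M=1$ when $f$ is a convex quadratic plus $\sum_i\varphi_i(p_i^Tx)$, where $|\varphi_i'''|\le2(\varphi_i'')^{3/2}$. To see this, let $P$ have rows $\sqrt{\varphi_i''}\,p_i^TJ^{-1/2}$, so that $\|P\|\le1$. The matrix in (6) equals $P^T\operatorname{diag}(w)P$ with $|w_i|\le2\sqrt{\varphi_i''}\,|p_i^Ts|$, and so $\|w\|\le2\|s\|_J$. This covers the logarithmic barrier problems of linear and convex quadratic programming.

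Let $\kappa\ge1$ be the least number such that

$$\kappa^{-1}J(x_0)\preceq S_0\preceq G_0\preceq\kappa J(x_0).$$

For symmetric $B_0$ we have $S_0=G_0=B_0$.

The algorithm, $M$ and $\kappa$ are invariant under affine changes of variables. Multiplying $f$ and $B_0$ by $M^2$ leaves the iterates unchanged and makes $M=1$. **All lemmas and proofs below use this normalization.** The letter $C$ denotes positive constants that depend only on $c_1$ and $c_2$.

**Lemma 4.1** Let the segment $x+ts$, $0\le t\le1$, lie in $\Omega$, with $s\ne0$. Put

$$J(t)=J(x+ts),\quad \nu(t)=\|s\|_{J(t)},\quad \ell=\int_0^1\nu\,dt,\quad E=f(x+s)-f(x)-\nabla f(x)^Ts.$$

Then $|(1/\nu)'|\le1$ almost everywhere, and for all $t,u\in[0,1]$,

$$J(t)\preceq e^{2\ell}J(u),\qquad \nu(t)^2\le2e^{2\ell}E,\qquad \ell\le E+\sqrt{2E}.$$

**Proof.** By (6), $|(\log h^TJh)'|\le2\nu$ for every $h\ne0$. This gives the comparison of Hessians, and for $h=s$ it gives $|\nu'|\le\nu^2$. The bound on $\nu^2$ follows from $E=\int_0^1(1-t)\nu^2dt$.

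Let $z(t)=\int_t^1\nu$. For $u\ge t$ we have $\nu(u)e^{z(u)-z(t)}\le\nu(t)$. Integration over $u\in[t,1]$ gives $1-e^{-z(t)}\le(1-t)\nu(t)$. Multiplying by $\nu(t)$ and integrating again,

$$E\ge\ell-1+e^{-\ell}\ge\frac{\ell^2}{2+\ell}.$$

Solving for $\ell$ finishes the proof. □

We call $\ell$ the length of the segment. Let $\ell_k$ be the length of the $k$th step. For that step $E\le(1-c_1)\pi_k$, so

$$\ell_k\le\pi_k+\sqrt{2\pi_k},\qquad \sum_k\pi_k\le\Delta_0/c_1.\tag{7}$$

For positive definite $B$ and symmetric positive definite $J$, define

$$\Psi(B,J)=2\log\det\frac{B+J}2-\log\det S-\log\det J.$$

**Lemma 4.2**

(i) We have $\Psi\ge0$, $G\preceq4e^\Psi J$ and $S^{-1}\preceq4e^\Psi J^{-1}$. If $G\preceq\kappa J$ and $S^{-1}\preceq\kappa J^{-1}$, then $\Psi\le n\log\kappa$.

(ii) If $y=Js$, then $\Psi(B_+,J)=\Psi(B,J)-2\log\cosh\tau$.

(iii) Along a Lipschitz path $A(t)$ of symmetric positive definite matrices,
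$$\Big|\frac d{dt}\Psi(B,A)\Big|\le\sqrt n\,\|A^{-1/2}A'A^{-1/2}\|_F\quad\text{almost everywhere.}$$

**Proof.** Since $\Psi$ is invariant under simultaneous congruence, we may take $J=I$ in (i), and $A=I$ at the point considered in (iii). From

$$\|(B+I)z\|^2\ge\|Bz\|^2+\|z\|^2\ge\|(B-I)z\|^2$$

we see that $(B+I)^{-1}$, $B(B+I)^{-1}$ and $(I-B)(B+I)^{-1}$ have norm at most one.

Because $B+I=2S-(B^T-I)$,

$$Y:=\tfrac14(B+I)S^{-1}(B+I)^T=I+\tfrac14(B^T-I)S^{-1}(B-I)\succeq I.$$

Also $\det Y=e^\Psi$. Thus $\Psi\ge0$ and $\|Y\|\le e^\Psi$. The bounds on $S^{-1}$ and $G$ follow from $S^{-1}=4(B+I)^{-1}Y(B+I)^{-T}$. The last claim in (i) follows from

$$2\|Y\|^{1/2}\le\|BS^{-1/2}\|+\|S^{-1/2}\|\le2\sqrt\kappa.$$

In (ii) we have $y+B^Ts=(B+J)^Ts$. Hence

$$\frac{\det(B_++J)}{\det(B+J)}=1+\frac{s^Tr}{a+b}=\frac{2a}{a+b},$$

and Lemma 2.1(i) gives the identity.

The derivative in (iii) is $\operatorname{tr}[(I-B)(B+I)^{-1}A']$, whose absolute value is at most $\sqrt n\|A'\|_F$. □

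**Corollary 4.3** The numbers $\Psi_k=\Psi(B_k,J(x_k))$ satisfy

$$\Psi_{k+1}\le\Psi_k-2\log\cosh\tau_k+4\sqrt n\,\ell_k.\tag{8}$$

**Proof.** Let $J(t)=J(x_k+ts_k)$ and $\bar J=\int_0^1J(t)\,dt$, so that $y_k=\bar Js_k$. The path

$$A(t)=\int_0^tJ(u)\,du+(1-t)J(t)$$

joins $J(x_k)$ to $\bar J$. It satisfies $A'=(1-t)J'$ and $A\succeq(1-t)J$. Therefore

$$\|A^{-1/2}A'A^{-1/2}\|_F\le\|J^{-1/2}J'J^{-1/2}\|_F\le2\nu,$$

and Lemma 4.2(iii) gives $\Psi(B_k,\bar J)\le\Psi_k+2\sqrt n\,\ell_k$. Reversing the segment gives $\Psi_{k+1}\le\Psi(B_{k+1},\bar J)+2\sqrt n\,\ell_k$. Now apply Lemma 4.2(ii) with $\bar J$. □

Inequality (8) will show that $\tau_k$ is small on average. The next lemma turns this into decrease of $\lambda_k$, with no need for a bound on the angle between $d_k$ and $-g_k$. Put

$$\sigma_k=\tau_k+\ell_k,\qquad \beta=\max\{c_2,1-2c_1\}\in(1/3,1).$$

**Lemma 4.4** For every $k$,

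$$(1-\beta)e^{-2\sigma_k}\le\alpha_k\le(1+\beta)e^{2\sigma_k},\qquad \lambda_{k+1}\le\beta e^{25\sigma_k}\lambda_k.$$

**Proof.** We omit the index $k$. Since $a=\int_0^1\nu^2dt$ and $E\le(1-c_1)\pi$, Lemma 4.1 and (5) give

$$1-\beta\le\frac a\pi\le(1+\beta)e^{2\ell},\qquad \alpha=\frac ba\cdot\frac a\pi.\tag{9}$$

The bounds on $\alpha$ follow from Lemma 2.1(i).

Since $Bs=-\alpha g$, we have $g_+=(1-\alpha)g+r$. Also $\sqrt a\le e^\tau\sqrt b=e^\tau\alpha\lambda$, so

$$\|r\|_{G^{-1}}\le\|r\|_{S^{-1}}=2\sqrt a\sinh\tau\le(e^{2\tau}-1)\alpha\lambda.$$

Lemma 2.1(iii) now yields

$$\lambda_+\le e^\tau q\lambda,\qquad q=|1-\alpha|+(e^{2\tau}-1)\alpha.\tag{10}$$

If $\alpha\ge1$, then $q=e^{2\tau}\alpha-1\le(1+\beta)e^{4\sigma}-1$. If $\alpha<1$, then $q\le e^{2\sigma}-(1-\beta)e^{-2\sigma}$. In both cases

$$q\le\beta+2(e^{4\sigma}-1)\le\beta\,[1+6(e^{4\sigma}-1)]\le\beta e^{24\sigma}.\qquad\square$$

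**Theorem 4.5** Assume (A) and (B), and let

$$N=1+\Psi_0+nM^2\Delta_0\le1+n(\log\kappa+M^2\Delta_0).$$

For any steps satisfying (4), we have $\Delta_k\le\beta^k\Delta_0$ for all $k\ge CN$. In the normalization $M=1$, we also have

$$\sup_k\Psi_k+\sum_{k=0}^\infty(\ell_k+\log\cosh\tau_k)\le CN.\tag{11}$$

**Proof.** Let $k\ge N$. By (7) and the Cauchy–Schwarz inequality,

$$\sqrt n\sum_{j\le k}\ell_j\le C\big(\sqrt n\,\Delta_0+\sqrt{nk\Delta_0}\big)\le C\sqrt{Nk}.\tag{12}$$

Summing (8) then gives $\sum_{j\le k}\log\cosh\tau_j\le C\sqrt{Nk}$.

Since $\tanh^2\tau\le-\log(1-\tanh^2\tau)=2\log\cosh\tau$, we have

$$\tau=\log\cosh\tau+\log(1+\tanh\tau)\le\log\cosh\tau+\sqrt{2\log\cosh\tau}.$$

A second use of the Cauchy–Schwarz inequality gives

$$\sum_{j\le k}\sigma_j\le CN^{1/4}k^{3/4}.$$

By Lemma 4.4,

$$\pi_k=\pi_0\,\frac{\alpha_k}{\alpha_0}\,\frac{\lambda_k^2}{\lambda_0^2}\le C\Delta_0\,\beta^{2k}\exp(CN^{1/4}k^{3/4}).$$

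So there is an integer $k_1$ with $N\le k_1\le CN$ such that $\pi_k\le(1-\beta)\beta^k\Delta_0$ for $k\ge k_1$. For these $k$, Theorem 3.1 and (5) give

$$\Delta_k=\sum_{j\ge k}(\Delta_j-\Delta_{j+1})\le\sum_{j\ge k}\pi_j\le\beta^k\Delta_0.$$

Finally, (7) gives $\sqrt n\sum_{j\ge k_1}\ell_j\le C\sqrt n(\Delta_0+\sqrt{\Delta_0})\le CN$. Together with (12) at $k=k_1$, this shows that $\sqrt n\sum_j\ell_j\le CN$. Summing (8) proves (11). □

## 5 Superlinear convergence

We now require $c_1<1/2$, and that $\alpha_k=1$ be chosen whenever it satisfies (4). The bisection search has this property. Three more lemmas are needed.

**Lemma 5.1** At most $CN$ indices have $\alpha_k\ne1$. With the bisection search, the first $k$ iterations use at most $k+CN$ trial points.

**Proof.** Fix an iteration, omit its index, and put $\psi(t)=f(x+td)$. Then $\psi'(0)=-\lambda^2$. The mean of $\psi''$ over $[0,\alpha]$ is $a/\alpha^2$, while $\lambda^2=b/\alpha^2$. Lemmas 2.1(i), 4.1 and 4.4 give

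$$e^{-2\sigma}\le\frac{\psi''(0)}{\lambda^2}\le e^{2\sigma},\qquad \sqrt{\psi''(0)}\le\frac{\ell e^\ell}\alpha\le\frac{\sigma e^{3\sigma}}{1-\beta}.$$

By Lemma 4.1, $(\psi'')^{-1/2}$ is 1-Lipschitz as long as $x+td\in\Omega$. Hence there is a $\sigma_*>0$, depending only on $c_1$ and $c_2$, such that $\sigma\le\sigma_*$ implies

$$|\psi''(t)/\lambda^2-1|\le\min\{c_2,1-2c_1\}$$

for all $t\in[0,1]$ with $x+td\in\Omega$. For these $t$, integration gives $\psi(t)\le\psi(0)-c_1t\lambda^2$. The ray leaves $\Omega$ at a positive $t$ where $\psi(t)=f(x_0)\ge\psi(0)$, so that $t$ must exceed one. Integration also gives $\psi'(1)\ge-c_2\lambda^2$. Thus the unit step is accepted whenever $\sigma\le\sigma_*$.

If $\sigma>\sigma_*$, then $1+\sigma\le C(\ell+\log\cosh\tau)$. By (11),

$$\sum_{k:\ \alpha_k\ne1}(1+\sigma_k)\le CN.\tag{13}$$

This proves the first claim.

The steps satisfying (4) form an interval $[p,q]$, where

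$$\psi'(p)=-c_2\lambda^2,\qquad \psi(q)=\psi(0)-c_1q\lambda^2.$$

Doubling or halving takes at most $2+|\log_2\alpha|\le C(1+\sigma)$ trials. If no step has then been accepted, we have a bracket $[h,2h]\supseteq[p,q]$. In that case $q\le2\alpha$, and bisection takes at most $1+\log_2(q/(q-p))$ more trials.

On the segment from $x$ to $x+qd$ we have $E\le q\lambda^2\le2\pi$. By Lemma 4.1 its length is at most $4\pi+1$, and $\psi''\le2e^{8\pi+2}\lambda^2/q$ on $[0,q]$. Convexity gives $\psi'(q)\ge-c_1\lambda^2$. Therefore

$$c_2-c_1\le\lambda^{-2}\int_p^q\psi''dt\le2e^{8\pi+2}\,\frac{q-p}q.$$

The search thus uses at most $C(1+\sigma+\pi)$ trials. Summing over the non-unit steps with (7) and (13) proves the second claim. □

Gay's theorem concerns $2n$ consecutive unit steps. Up to $CN$ scattered non-unit steps could spoil that many such runs, which would cost an extra factor $n$ in (2). We therefore remove the requirement that the unit steps be consecutive.

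**Lemma 5.2** Apply the algorithm to $\frac12\|x\|^2$ with arbitrary positive steps $\alpha_j$, ignoring (4). If at least $2n$ of $\alpha_0,\dots,\alpha_{m-1}$ equal one, then $x_j=0$ for some $j\le m$.

**Proof.** Here $g_j=x_j$ and $y_j=s_j$, so Lemma 2.1 applies as long as $x_j\ne0$. Suppose that $x_0,\dots,x_m$ are all nonzero.

Let $\mathcal K_j$ be the smallest $B_j$-invariant subspace containing $x_j$. It is also $H_j$-invariant, so it contains $s_j$, $x_{j+1}$ and $r_j=(I-B_j)s_j$. The range of $B_{j+1}-B_j$ is spanned by $r_j$. Hence $\mathcal K_j$ is $B_{j+1}$-invariant, and $\mathcal K_{j+1}\subseteq\mathcal K_j$.

Let $1\le j<m$ and $\alpha_j=1$, and put $\mathcal V=(I-B_j)\mathcal K_{j-1}$. Since $B_js_{j-1}=s_{j-1}\ne0$, we have $\dim\mathcal V<\dim\mathcal K_{j-1}$. The space $\mathcal V$ is $B_j$-invariant and contains $r_j=x_{j+1}$. So it is $B_{j+1}$-invariant and contains $\mathcal K_{j+1}$. Thus

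$$\dim\mathcal K_{j+1}<\dim\mathcal K_{j-1}.$$

Apply this to the second, fourth, …, $2n$th unit steps. Their indices are positive and at least two apart, so the dimension drops $n$ times. Then $\mathcal K_m=\{0\}$, a contradiction. □

From now on we use coordinates in which $x_*=0$ and $J(x_*)=I$, and we put $\varepsilon_k=\sqrt{\Delta_k}$.

**Lemma 5.3** Suppose that $\Delta_k\le1$ and $\|G_k\|,\|S_k^{-1}\|\le K$, where $K\ge2n$. If $m\le4n$ and at least $2n$ of $\alpha_k,\dots,\alpha_{k+m-1}$ equal one, then

$$\varepsilon_{k+m}\le K^{Cn}\varepsilon_k^2.$$

**Proof.** By Lemma 4.1, a segment from $0$ to any point of the convex set $\{f\le f(x_k)\}$ has length at most $3\varepsilon_k$. On this set we therefore have $C^{-1}I\preceq J\preceq CI$ and $\|J-I\|\le C\varepsilon_k$. For $j\ge k$ it follows that $\|x_j\|$ and $\|g_j\|$ lie between $\varepsilon_j/C$ and $C\varepsilon_j$, and that

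$$\|g_j-x_j\|\le C\varepsilon_k^2,\qquad \|y_j-s_j\|\le C\varepsilon_k\|s_j\|,\qquad a_j\ge\|s_j\|^2/C.\tag{14}$$

Let $\hat x_j,\hat B_j$ be generated as in Lemma 5.2, starting from $\hat x_k=x_k$ and $\hat B_k=B_k$ and using the same $\alpha_j$. By Lemma 2.1(ii), the norms of $G$ and $S^{-1}$ grow by at most $C$ per step in either sequence. We always have $\|B\|\le\|BS^{-1/2}\|\,\|S^{1/2}\|\le\|G\|$ and $\|H\|\le\|S^{-1}\|$. So, for $j\le k+m$, the matrices $B_j,H_j,\hat B_j,\hat H_j$ have norm at most $K^C$.

By (5) and (7), $\ell_j\le C$ for $j\ge k$. Thus (9) gives $K^{-C}\le\alpha_j\le K^C$, and hence $\|s_j\|\ge K^{-C}\varepsilon_j$.

Define

$$\eta_j=\|x_j-\hat x_j\|+\varepsilon_j\|B_j-\hat B_j\|+\varepsilon_k^2,$$

so that $\eta_k=\varepsilon_k^2$. Suppose $j<k+m$ and $\hat x_j\ne0$. The identity

$$\hat s_j-s_j=\alpha_j\hat H_j\big[(\hat B_j-B_j)H_jg_j+g_j-\hat x_j\big]$$

gives $\|\hat s_j-s_j\|\le K^C\eta_j$.

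Update (1) is unchanged when $s$ and $y$ are scaled together. We may therefore use the pairs $(s_j,y_j)/\|s_j\|$ and $(\hat s_j,\hat s_j)/\|\hat s_j\|$. By (14) they differ by at most

$$C\frac{\|\hat s_j-s_j\|}{\|s_j\|}+C\varepsilon_k\le K^C\frac{\eta_j}{\varepsilon_j}.$$

For both pairs the denominator in (1) is at least $1/C$, and every vector and matrix in (1) has norm at most $K^C$. Subtracting the two updates gives

$$\|B_{j+1}-\hat B_{j+1}\|\le K^C\eta_j/\varepsilon_j.$$

Since $\varepsilon_{j+1}\le\varepsilon_j$, we conclude that $\eta_{j+1}\le K^C\eta_j$.

By Lemma 5.2, $\hat x_j=0$ for some $j\le k+m$. At that index,

$$\varepsilon_{k+m}\le\varepsilon_j\le C\|x_j\|\le C\eta_j\le K^{Cn}\varepsilon_k^2.\qquad\square$$

We can now prove the bound (2).

**Theorem 5.4** Assume (A) and (B), and let $B_0$ be any positive definite matrix. Let $c_1<1/2$, and take the unit step whenever it satisfies (4).

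(i) All but finitely many steps are unit steps, $x_k\to x_*$ Q-superlinearly, and
$$\|x_{k+2n}-x_*\|=O(\|x_k-x_*\|^2).$$

(ii) For $0<\epsilon\le1/e$, the algorithm reaches $\Delta_k\le\epsilon\Delta_0$ within
$$C\,n\,[\log(2n\kappa)+M^2\Delta_0+\log\log(1/\epsilon)]$$
iterations, where $C$ depends only on $c_1$ and $c_2$. With the bisection search, a bound of the same form holds for the total number of function and gradient evaluations.

**Proof.** Every segment from $0$ to a point of $\Omega$ has length at most $2\Delta_0+1$. By Lemma 4.1,

$$\omega^{-1}I\preceq J(x)\preceq\omega I\quad\text{on }\Omega,\qquad \omega=e^{4\Delta_0+2}.\tag{15}$$

(i) By (11) and Lemma 4.2(i), the sequences $G_k$ and $S_k^{-1}$ are bounded. Since $G_k^{-1}\preceq S_k^{-1}$, the ratio $\lambda_k/\|x_k\|$ is bounded above and away from zero. Lemma 5.1 gives $\alpha_k=1$ for large $k$, and (11) gives $\tau_k\to0$. By (10),

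$$\lambda_{k+1}/\lambda_k\le e^{\tau_k}(e^{2\tau_k}-1)\to0.$$

This is Q-superlinear convergence. Lemma 5.3, with $m=2n$ and a fixed $K$, gives the $2n$-step estimate.

(ii) Put $R=\log(2n\kappa)+\Delta_0$, so that $R\ge\log2$ and $N\le CnR$. By (15) and Lemma 2.1(ii),

$$\|G_k\|,\ \|S_k^{-1}\|\le\omega(\kappa+k).$$

We may thus use $K_k=2n\omega(\kappa+k)$ in Lemma 5.3. The logarithm of the factor $K_k^{Cn}$ there is at most

$$Cn\,[R+\log(1+k/n)].$$

Together with Theorem 4.5, this shows that there is an integer $k_2\le CnR$ such that, for all $k\ge k_2$,

$$\Delta_k\le\beta^{k/2}\min\{1,\Delta_0\},\qquad \beta^{k/2}\le1/e,\qquad K_k^{Cn}\le\beta^{-k/8}\le\varepsilon_k^{-1/2}.$$

Divide the iterations from $k_2$ onward into blocks of length $4n$. Call a block good if it contains at least $2n$ unit steps. If a good block starts at $k$, Lemma 5.3 gives

$$\Delta_{k+4n}\le\Delta_k^{3/2}.$$

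By Lemma 5.1, at most $CN/n\le CR$ blocks are not good, and $\Delta_k$ does not increase in them. After $i$ good blocks the gap is at most

$$\Delta_{k_2}^{(3/2)^i}\le\Delta_0\exp\big(-(3/2)^i\big).$$

Taking $i=\lceil\log\log(1/\epsilon)/\log(3/2)\rceil$ proves the iteration bound. The evaluation bound follows from Lemma 5.1. □

For part (i) it is enough to have regularity near the solution.

**Corollary 5.5** Theorem 5.4(i) remains true if (B) is replaced by the assumption that $f$ has a positive definite Lipschitz Hessian in some neighborhood of a minimizer $x_*$.

**Proof.** By convexity, $x_*$ is the only minimizer. By Theorem 3.1, the compact sets $\{f\le f(x_k)\}$ shrink to $x_*$, so (B) holds on one of them. Apply Theorem 5.4 with the corresponding $x_k$ and $B_k$ as starting data. □

## 6 Conclusions

Todd's method converges globally on convex functions satisfying (A), without skipping, damping or restarting the update. Under (B) and the line search conditions of Section 5, it has the $2n$-step quadratic rate of rank-one methods and obeys the global bound (2). The algorithm does not need to know $M$, $\kappa$ or $\Delta_0$.

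Part of the analysis carries over to the symmetric non-secant update

$$B_+=B+\frac{yy^T-Bss^TB}{y^Ts+s^TBs},\tag{16}$$

which Liao introduced in [10] and later combined with a switching rule in [11]. For symmetric $B$, (16) is the symmetric part $S_+$ of (1). Lemma 2.1 remains valid for it, because $S_+\preceq G_+$ and because part (iii) covers $S_+^{-1}$. Inequality (8) also remains valid, since adding a skew matrix to $S_++J$ cannot decrease its determinant. Hence, for symmetric positive definite $B_0$ and under their respective assumptions, Theorems 3.1 and 4.5, Lemma 5.1 and the Q-superlinear convergence in Theorem 5.4(i) all hold for (16) with no switching. The $2n$-step estimate and the bound (2) use the rank-one form, and we do not claim them for (16).

Two quantitative questions remain open. Under (A) alone our rate is $O(1/\log k)$, whereas $O(1/k)$ is known for BFGS on convex functions with a Lipschitz gradient and a bounded level set [3]. For general self-concordant functions, $M=\sqrt n$ gives a term $n^2\Delta_0$ in (2). We do not know whether either estimate is sharp.

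## References

[1] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* 12 (1973), 223–245.

[2] R. H. Byrd, J. Nocedal and Y. Yuan, Global convergence of a class of quasi-Newton methods on convex problems, *SIAM J. Numer. Anal.* 24 (1987), 1171–1190.

[3] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009.

[4] J. Dunagan and N. J. A. Harvey, Iteratively constructing preconditioners via the conjugate gradient method, *Proc. STOC*, 2007.

[5] D. M. Gay, Some convergence properties of Broyden's method, *SIAM J. Numer. Anal.* 16 (1979), 623–630.

[6] Q. Jin, R. Jiang and A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search, arXiv:2404.16731.

[7] Q. Jin and A. Mokhtari, Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance, arXiv:2507.00361.

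[8] J. Kumada, N. Marumo and A. Takeda, Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence, arXiv:2612.45875.

[9] A. Laddha, Y. T. Lee and S. Vempala, Strong self-concordance and sampling, *Proc. STOC*, 2020.

[10] A.-P. Liao, Superlinear convergence of a class of θ-bounded rank-one update methods, report, School of Operations Research and Industrial Engineering, Cornell University.

[11] A.-P. Liao, Modifying the BFGS method, *Oper. Res. Lett.* 20 (1997), 171–177.

[12] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[13] D. P. O'Leary, Why Broyden's nonsymmetric method terminates on linear equations, *SIAM J. Optim.* 5 (1995), 231–235.

[14] M. J. D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in *Nonlinear Programming*, SIAM-AMS Proc. 9 (1976), 53–72.

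[15] M. J. D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Math. Programming* 29 (1984), 297–303.

[16] A. Rodomanov, Global complexity analysis of BFGS, arXiv:2404.15051.

[17] M. J. Todd, Quasi-Newton updates in abstract vector spaces, *SIAM Review* 26 (1984), 367–377.

[18] Ph. L. Toint, Global convergence of the partitioned BFGS algorithm for convex partially separable optimization, *Math. Programming* 36 (1986), 290–306.

[19] A. Vladu, Interior point methods with a gradient oracle, *Proc. STOC*, 2023; arXiv:2304.04550.
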